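# Integrable arrays with additive forcing: a stable limit cycle of an analytic unit in ℝⁿ requires two unforced variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex Riccati arrays reduce to six variables under any common forcing [Cestnik and Martens, Phys. Rev. Lett. **132**, 057201 (2024)], but their units have no stable limit cycle. We show that the obstruction extends far beyond the Riccati form. Take $N$ identical real-analytic units in $\mathbb R^n$, with a common forcing added to all variables or to all but one. If the unit has a stable limit cycle, or any compact attracting set without equilibria, then an exact description valid for all forcings needs at least $2N$ variables for generic initial states. This bound is optimal up to an additive constant depending only on $n$. The threshold is sharp as well. We construct a polynomial limit-cycle oscillator in $\mathbb R^3$, forced in one variable, whose arrays reduce to eight variables and whose phase is exactly that of a quadratic integrate-and-fire neuron.

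---

A few special oscillator arrays can be described exactly by a number of variables that does not grow with their size. Watanabe and Strogatz [1] found such a description for sinusoidally coupled phase oscillators, later traced to the Möbius group [2]. Cestnik and Martens [3] extended it to the complex Riccati array $\dot x_j=ax_j^2+bx_j+c$, which includes quadratic integrate-and-fire (QIF) neurons, and proposed further extensions to higher-dimensional units. Reductions are also known for matrix Riccati equations [4] and quasi-linear equations [5], and Martens and Dharmavaram [6] have derived such results from Lie–Scheffers theory.

Stable self-sustained oscillation has been harder to include. A real QIF neuron oscillates by passing through infinity, and the closed orbits of a complex Riccati unit come in neutral families. Tokunaga [7] pointed out the absence of stable limit cycles in [3,5] and obtained a reduction for Stuart–Landau oscillators. He then classified reducible planar units into local normal forms and found further oscillators [8]. In these examples the input multiplies functions of the state. The commonest input, such as an injected current or the term $c$ above, is instead *added* to the equations.

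In this Letter we determine, for units of any dimension, how many variables can be forced additively before a stable limit cycle rules out an exact reduction. We consider

$$
\dot{\mathbf x}_j=f(\mathbf x_j)+\sum_{i=1}^{k}c_i(t)\,\mathbf e_i ,\qquad \mathbf x_j\in\mathbb R^n,\quad j=1,\dots,N, \tag{1}
$$

where $f$ is real analytic on $\mathbb R^n$ and the first $k$ variables are forced. As in [3], the $c_i$ are arbitrary functions of time and may represent global coupling.

We say that (1) has a *$d$-dimensional description* at a given initial state if there are $\epsilon>0$ and a locally Lipschitz map $\Psi$ from a subset of $\mathbb R^d$ to $\mathbb R^{nN}$ with the following property. For every piecewise constant forcing with $|c|\le\epsilon$, the state of the array stays in the image of $\Psi$ up to time $\epsilon$. An *attracting set* of $f$ is a nonempty compact invariant set that attracts a neighborhood uniformly.

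**Theorem.** *Let $f$ be real analytic on $\mathbb R^n$ and let $k\ge n-1$. Suppose that $f$ has an attracting set $K$ satisfying one of the following conditions:*

*(i) $K$ contains no equilibrium.*

*(ii) $K$ contains no asymptotically stable equilibrium. In addition, either $k=n$, or no hyperplane on which the last variable is constant is invariant under $f$.*

*Then for every $N$, and every initial state outside a proper analytic subset of $\mathbb R^{nN}$, each description of (1) has*

$$
d\ge 2N. \tag{2}
$$

*At most $(n-2)N$ independent smooth functions of the state are conserved under all forcings.*

A stable limit cycle satisfies (i). The proof is in the Supplemental Material below.

*Counting variables.* The definition asks little of a description. The map $\Psi$ may depend on $N$ and on the initial state, so it contains the constants $\xi_j$ of [3]. The $d$ variables need not obey any equation, and only weak forcing over a short time is tested. The description must, however, hold for every such forcing, as those of [1–8] do. The theorem does not address reductions that rely on one particular coupling law or on special initial states.

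*Special case of projective units.* The mechanism is visible in the vector Riccati equation $\dot{\mathbf x}=\mathbf b+A\mathbf x+(\mathbf a\cdot\mathbf x)\,\mathbf x$. This is a linear flow on $\mathbb R^{n+1}$ viewed in projective space. When a simple complex pair of eigenvalues dominates, the flow has an attracting cycle. That cycle is a projective line, and every projective line meets the hyperplane at infinity. The unit must therefore spike.

The general proof follows this picture. A description with $d<2N$ produces a map from the state space to a homogeneous space. There the attractor contains a closed manifold that is nontrivial in homology. Additive forcing of $n-1$ variables makes the same manifold contractible in that space, so it is a point. We then repeat the argument on the fiber over this point.

*Examples.* Three examples show that the number of forced variables, the stability of the cycle and the bound $2N$ cannot be relaxed.

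*Example (I): an integrable limit-cycle oscillator with two unforced variables.* One could obtain such a unit trivially, by leaving a planar oscillator disconnected from the input. In the following unit the input acts on both phase and amplitude:

$$
\begin{aligned}
\dot v&=-2v+c(t),\\
\dot w_1&=(1+v-R)\,w_1-(1+v)^2w_2,\\
\dot w_2&=w_1+(1-v-R)\,w_2,
\end{aligned}
\qquad R=(w_1-vw_2)^2+w_2^2. \tag{3}
$$

Set $y=(w_1-vw_2,\;w_2)^{\mathsf T}$, so that $R=|y|^2$. Substitution gives

$$
\dot y=\Lambda(t)\,y-|y|^2y,\qquad 
\Lambda=\begin{pmatrix}1&-1-c\\ 1&1\end{pmatrix}. \tag{4}
$$

Equation (4) belongs to Tokunaga's reducible Stuart–Landau class [7]. The shear by $v$ is what makes its input additive. For $c=0$ the circle $v=0$, $|w|=1$ is a hyperbolic stable limit cycle that attracts every point off the $v$ axis.

An array of units (3) is solved by

$$
y_j=\frac{U\xi_j}{\sqrt{1+\xi_j^{\mathsf T}S\,\xi_j}},\qquad v_j=Q+\frac{\eta_j}{\det U}, \tag{5}
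$$

with constants $\xi_j=y_j(0)$ and $\eta_j=v_j(0)$, where

$$
\dot U=\Lambda U,\qquad \dot S=2U^{\mathsf T}U,\qquad \dot Q=-2Q+c, \tag{6}
$$

and $U(0)=\mathbb 1$, $S(0)=0$, $Q(0)=0$. This follows by differentiating (5) and using $\det U=e^{2t}$. Since $S$ is symmetric, there are $4+3+1=8$ variables for every $N$.

The ratio $x=-y_1/y_2=v-w_1/w_2$ and the amplitude satisfy

$$
\dot x=x^2+1+c(t),\qquad \dot R=2R(1-R)-2c\,y_1y_2 .
$$

The phase is thus exactly that of a QIF neuron, while the state stays bounded under bounded forcing and needs no reset.

For $n>3$, append $n-3$ forced variables obeying $\dot z_i=-2z_i+c_i(t)$. Each costs one more macroscopic variable. Hence for every $n\ge3$ there is a polynomial limit-cycle unit with $k=n-2$ and $d=n+5$.

*Example (II): an integrable unit with a saddle cycle.* Let $X$ be a real symmetric $2\times2$ matrix, so that $n=3$. Force all three entries by a symmetric matrix $c(t)$:

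$$
\dot X=\mathbb 1-X^2+\Omega X-X\Omega+c(t),\qquad \Omega=-\Omega^{\mathsf T}\ne0 .
$$

The usual linearization of matrix Riccati equations gives

$$
X_j=(G_{11}\xi_j+G_{12})(G_{21}\xi_j+G_{22})^{-1},\qquad 
\dot G=\begin{pmatrix}\Omega&\mathbb 1+c\\ \mathbb 1&\Omega\end{pmatrix}G,\qquad G(0)=\mathbb 1 .
$$

Here $G\in \mathrm{Sp}(4,\mathbb R)$, so $d=10$. For $c=0$ the eigenvectors of $X$ rotate uniformly and the eigenvalues obey $\dot\lambda=1-\lambda^2$. The matrices with eigenvalues $+1$ and $-1$ therefore form a bounded hyperbolic periodic orbit, with exponents $\mp2$. Such orbits are familiar from Shayman's phase portrait of the Riccati equation [9]. They show that full additive forcing allows hyperbolic cycles, and that the theorem depends on attraction.

*Example (III): arrays that attain the bound.* For $n=2$, Eq. (2) says that no variable can be saved. This holds for every analytic planar model with a stable limit cycle and a single additive input, including the oscillatory FitzHugh–Nagumo, van der Pol and Stuart–Landau units.

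For $n>2$, append to such a unit $n-2$ variables obeying $\dot z=-z+c(t)$. They satisfy $z_j=Q+e^{-t}z_j(0)$ with a common $Q\in\mathbb R^{n-2}$, so $d=2N+n-1$ suffices. Thus (2) is optimal up to an additive constant.

*Discussion.* The theorem limits the higher-dimensional extensions proposed in [3]. Vector, matrix, quaternion and octonion units all fall under it, provided they are analytic on $\mathbb R^n$ and keep a free additive term $c(t)$. None can have both a stable limit cycle and a reduction of size independent of $N$. Condition (ii) also covers chaotic units, such as the Lorenz system at its classical parameters with any two variables forced.

The theorem also explains the form of the classical examples. If some variables are angles, a contractible stable cycle lifts to a stable cycle in $\mathbb R^n$. So in a reducible analytic unit with at most one unforced variable, a stable oscillation must leave the finite state space, as in a QIF neuron, or wind around an angle, as in a phase oscillator.

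Three questions remain open. (A) Can the assumption on invariant hyperplanes be removed from (ii)? (B) How small can $d$ be for an oscillator like (3), in which the input controls both phase and amplitude? (C) Is there an analogue of (2) for a fixed linear mean-field coupling?

## Supplemental Material

The proof is an induction through triangular decompositions. A similar strategy was used for a different class of systems by Angeli, Hirsch and Sontag [10]. All manifolds are Hausdorff and have no boundary.

### S1. Trapping regions and the dimension count

A *trapping region* of a flow $\varphi$ is a nonempty compact set $C$ such that, for some $T>0$, the flow is defined on $C$ up to time $T$ and $\varphi_T(C)\subset\operatorname{int}C$. We use four elementary facts.

- **(T1)** A trapping region remains one under small perturbations of the vector field.
- **(T2)** Its image under a continuous open map that intertwines two flows is a trapping region.
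- **(T3)** Its intersection with a closed invariant submanifold, if nonempty, is a trapping region in that submanifold.
- **(T4)** If the flow preserves a smooth positive density, then $C$ contains a compact connected component of the manifold.

For (T4), the open set $\operatorname{int}C\setminus\varphi_T(C)$ has zero volume and is therefore empty. So $\operatorname{int}C=\varphi_T(C)$ is open and compact.

Let $\mathfrak g$ be a Lie algebra of analytic vector fields on a connected manifold $M$, possibly of infinite dimension. For $P=(p_1,\dots,p_N)\in M^N$ put

$$
r(P)=\dim\{(X(p_1),\dots,X(p_N)):X\in\mathfrak g\},\qquad r_N(\mathfrak g)=\max_P r(P).
$$

The maximum is attained outside the zero set of a nonzero analytic minor.

For the array (1), let $\mathfrak g$ be generated by $f,\mathbf e_1,\dots,\mathbf e_k$, acting diagonally on $(\mathbb R^n)^N$. Nagano's theorem [11] states that every point lies on a maximal connected integral manifold of a Lie algebra of analytic fields. The one through $P$ has dimension $r(P)$. By Krener's theorem [12], the states reachable from $P$ within time $\epsilon$, using piecewise constant $|c|\le\epsilon$, have nonempty interior in this manifold. Locally Lipschitz maps do not raise Hausdorff dimension, so $d\ge r(P)$.

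A smooth function conserved under all forcings is annihilated by $\mathfrak g$. Hence at most $nN-r_N(\mathfrak g)$ such functions are independent. It remains to prove $r_N(\mathfrak g)\ge2N$, which we deduce from the following statement.

**Proposition.** *Let $M=\mathbb R^{m-1}\times J$, where $J$ is an open interval, with coordinates $(z,u)$. Let $\mathfrak g$ be a Lie algebra of analytic fields that spans every tangent space. Assume that $\mathfrak g$ contains a finite-dimensional space $\mathfrak a$ of fields of the form $a(u)\cdot\partial_z$ whose values span $\mathbb R^{m-1}$ at every $u$. If $r_N(\mathfrak g)<2N$ for some $N$, then every trapping region $C$ of every $f\in\mathfrak g$ contains an asymptotically stable equilibrium of $f$.*

We use induction on $m$, allowing the trivial case in which $M$ is a point.

For $m=1$, an orbit starting in $C$ converges to an equilibrium in $\operatorname{int}C$. Let $(\alpha,\beta)$ be the component of $\operatorname{int}C$ that contains it. Then $\varphi_T[\alpha,\beta]\subset(\alpha,\beta)$, so $f(\alpha)>0>f(\beta)$. At one of the finitely many zeros in between, $f$ changes sign from positive to negative. This zero is asymptotically stable.

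Sections S2–S5 treat $m\ge2$.

### S2. A map to a homogeneous space

*An ideal of finite codimension.* The rank of a subspace $V\subset\mathfrak g$ is the largest dimension of the span of its values at a point. It equals the dimension of the span of $V$ over the field of quotients of analytic functions on $M$. Among subspaces of finite codimension, choose $V$ of least rank $\delta$. Let $\mathcal E$ be its span over that field.

Suppose that $\delta\ge2$. The fields vanishing at finitely many given points have finite codimension. We can therefore choose $p_1,p_2,\dots$ so that the fields vanishing at $p_1,\dots,p_{i-1}$ span at least two dimensions at $p_i$. This gives $r_N\ge2N$, contrary to assumption. Hence $\delta\le1<m$.

For $X\in\mathfrak g$, the subspace $\{X'\in V:[X,X']\in V\}$ has finite codimension. By minimality of $\delta$ it still spans $\mathcal E$. The Leibniz rule then gives $[X,\mathcal E]\subset\mathcal E$. Thus $\mathfrak i=\mathfrak g\cap\mathcal E$ is an ideal of finite codimension and rank $\delta$.

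*The homogeneous space.* Fix $p_0\in M$, and let $\mathfrak h$ consist of the fields vanishing there. The subalgebra $\mathfrak i+\mathfrak h$ is proper, since $\delta<m$. It lies in a maximal proper subalgebra of $\mathfrak g$. Divide by the largest ideal of $\mathfrak g$ contained in that maximal subalgebra. The result is a finite-dimensional algebra $\mathfrak s$ with a maximal subalgebra $\mathfrak k$ that contains no nonzero ideal.

We realize $\mathfrak s$ by complete analytic fields on a connected homogeneous space $Y$ of dimension $\ell\ge1$, with isotropy algebra $\mathfrak k$ at a point $q_0$.

If $\mathfrak s$ is not semisimple, it has a nonzero abelian ideal $\mathfrak v$. Maximality gives $\mathfrak s=\mathfrak k+\mathfrak v$. Then $\mathfrak k\cap\mathfrak v$ is an ideal and must vanish.

- **Affine case.** Take $Y=\mathfrak v$, on which $\mathfrak s=\mathfrak k\ltimes\mathfrak v$ acts by affine fields.

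If $\mathfrak s$ is semisimple, let $G$ be its adjoint group. The subalgebra $\mathfrak k$ is its own normalizer. Otherwise it would be an ideal, hence zero, and maximality would give $\dim\mathfrak s=1$. A maximal proper subalgebra of a real semisimple Lie algebra is either reductive or parabolic [13].

- **Reductive case.** Take $Y=G/N_G(\mathfrak k)^0$. Both groups are unimodular, so $Y$ has an invariant density.
- **Parabolic case.** Take the real flag manifold $Y=G/N_G(\mathfrak k)$.

Write $\bar X$ for the field on $Y$ induced by $X\in\mathfrak g$.

*The map.* Let $\mathcal O\subset M\times Y$ be the maximal integral manifold of the fields $(X,\bar X)$ through $(p_0,q_0)$. Since $X(p_0)=0$ implies $\bar X(q_0)=0$, it has dimension $m$. Its projection to $M$ is therefore a local diffeomorphism.

Near any $p\in M$, composing the flows of $m$ fields of $\mathfrak g$ that are independent at $p$ gives a chart. The fields $\bar X$ are complete, so the same composition lifts the whole chart through each point of $\mathcal O$ above $p$. Reversing the flows shows that these lifts are disjoint and exhaust the preimage of the chart. Hence $\mathcal O\to M$ is a covering.

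As $M$ is simply connected, $\mathcal O$ is the graph of an analytic map

$$
\Phi:M\to Y,\qquad d\Phi\,(X)=\bar X\circ\Phi\quad(X\in\mathfrak g).
$$

The fields $\bar X$ span $TY$, so $\Phi$ is a submersion. By (T2), $\Phi(C)$ is a trapping region of $\bar f$.

### S3. The sink

**Lemma 1.** *There is a compact connected submanifold $F\subset Y$ with the following properties.*

*(a) The map $H_*(F;\mathbb Z_2)\to H_*(Y;\mathbb Z_2)$ is injective.*

*(b) If $\pi:B\to Y$ is a local diffeomorphism and $C'\subset B$ is a trapping region of the lift of $\bar f$, then $C'$ contains a compact connected component of $\pi^{-1}(F)$.*

*(c) If $F$ is a point, it is an asymptotically stable equilibrium of $\bar f$.*

*Proof.* In the affine case, the time-$T$ map of $\bar f$ sends the convex hull $\hat C$ of $\Phi(C)$ into its interior. Its linear part is then a contraction for the norm with unit ball $\hat C-\hat C$. So $\bar f$ has a globally attracting, exponentially stable equilibrium $q$. Every trapping region in $Y$ contains $q$, and $F=\{q\}$ has the three properties.

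In the reductive case, (T4) shows that $Y$ is compact. Take $F=Y$. Then (a) is trivial, (b) follows from (T4), and (c) is vacuous.

In the parabolic case, use the Jordan decomposition $\bar f=H+E+Z$ into commuting hyperbolic, elliptic and nilpotent parts, as in [14]. We need the following classical facts [15,16]. The flow of a hyperbolic element $H$ on a real flag manifold is the gradient flow of a Morse–Bott function that is perfect over $\mathbb Z_2$. In particular, exactly one component $F$ of the zero set of $H$ is attracting, its basin is open and dense, and (a) holds. If $H=0$, then $F=Y$.

Every field commuting with $H$ is tangent to $F$. If $F$ is a point, the linearization of $H$ there has negative eigenvalues. It commutes with the linearization of $E+Z$, whose eigenvalues are imaginary. This proves (c).

For (b) we perturb $Z$. The common centralizer of $H$ and $E$ is reductive in $\mathfrak s$ and contains $Z$. If $Z\neq0$, the Jacobson–Morozov theorem gives an $\mathfrak{sl}_2$-triple in this centralizer with raising element $Z$ and lowering element $Z'$. If $Z=0$, put $Z'=0$. For $\varepsilon>0$, the element $E'=E+Z-\varepsilon Z'$ is elliptic and commutes with $H$. By (T1), $C'$ is a trapping region of the lift of $H+E'$ when $\varepsilon$ is small.

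The flow of $E'$ lies in a compact group, so it preserves a Riemannian metric on $Y$. It also preserves $F$. Under $H+E'$, every point of the dense basin therefore still tends to $F$. The trapping region $\pi(C')$ has interior points, so it meets $F$.

By (T3), $C'\cap\pi^{-1}(F)$ is a trapping region in $\pi^{-1}(F)$. There $H$ vanishes, and the flow preserves the pulled-back Riemannian density. Now (T4) gives (b). ∎

### S4. The sink is a point

This is the step that needs $\mathfrak a$ to span $m-1$ directions. Let $A$ be $\mathfrak a$ regarded as a vector group. It acts on $M$, with the hyperplanes $u=\text{const}$ as orbits, and on $Y$. The map $\Phi$ is equivariant. Hence every orbit in the open set $Y_0=\Phi(M)$ has codimension $0$ or $1$.

**Lemma 2.** *$F$ is a point.*

*Proof.* We show that the inclusion $F\to Y$ factors through a contractible space. A closed manifold of positive dimension has a nonzero top class modulo 2, so Lemma 1(a) then gives the claim.

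*Case 1: no orbit in $Y_0$ is open.* Counting dimensions shows that $\ker d\Phi$ is tangent to the hyperplanes. By equivariance it is a subspace $D_u\subset\mathbb R^{m-1}$ that depends only on $u$. Let $B$ be the vector bundle over $J$ with fibers $\mathbb R^{m-1}/D_u$. It is contractible, $A$ acts on each fiber by all translations, and $\Phi$ factors through a local diffeomorphism $\pi:B\to Y$.

By (T2) and Lemma 1(b), $\pi^{-1}(F)$ has a compact component $\tilde F$. It is a finite covering of $F$. It suffices to show that $\pi$ is injective on $\tilde F$.

Consider the manifold
$$
\mathcal R=\{(b,b')\in B\times B:\pi(b)=\pi(b')\}.
$$
Its first projection is a local diffeomorphism, and $A$ acts on it diagonally. The stabilizer of $b$ in $A$ is the subspace $\{a:\bar a(\pi(b))=0\}$. So the two points of a pair in $\mathcal R$ have the same stabilizer.

We claim that the first projection is injective on each component $\mathcal R_0$ of $\mathcal R$. Moving $b$ to the zero section by an element of $A$ gives a well-defined continuous retraction of $\mathcal R$ onto the pairs whose first entry lies in the zero section. These pairs form a one-dimensional manifold on which $u(b)$ is a local diffeomorphism. Thus $u(b)$ is injective on each of its components. Two pairs in $\mathcal R_0$ with the same first entry retract to the same point, and so are equal. This proves the claim.

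Now take $b,b'\in\tilde F$ with $\pi(b)=\pi(b')$, and let $\mathcal R_0$ contain $(b,b')$. It is the graph of a continuous map $\sigma$ that commutes with $A$, and hence sends fibers to fibers. Path lifting in the covering $\tilde F\to F$ shows that $\sigma$ is defined on $\tilde F$ and maps it into itself.

The induced continuous map of the compact interval $u(\tilde F)$ into itself has a fixed point $u_0$. On the fiber over $u_0$, $\sigma$ commutes with all translations, so it is a translation. It maps a nonempty compact set into itself, so it is the identity there. Thus $\mathcal R_0$ meets the diagonal. The diagonal is open and closed in $\mathcal R$, so $b=b'$.

*Case 2: some orbit in $Y_0$ is open.* A field $\bar a$ that vanishes at a point of an open orbit vanishes on that orbit, and by analyticity on $Y$. So the image $\bar{\mathfrak a}$ of $\mathfrak a$ has dimension $\ell$. Analyticity also shows that the union of the open orbits is dense. Let $\pi:B\to Y_0$ be the universal covering. Both the action of $\bar{\mathfrak a}$ and the map $\Phi$ lift to $B$. We first show that $B$ is contractible.

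Let $p\in B$ lie on an orbit $\Gamma$ of codimension one. Choose a complement $\mathfrak b\subset\bar{\mathfrak a}$ to the one-dimensional isotropy algebra of $p$. Choose an analytic curve $\gamma(s)$ transverse to $\Gamma$, with $\gamma(0)=p$. For small $\varepsilon$, the map

$$
\psi(y,s)=\exp(y)\,\gamma(s),\qquad y\in\mathfrak b,\quad |s|<\varepsilon,
$$

is a local diffeomorphism. By analyticity and density of the open orbits, we may shrink $\varepsilon$ so that $\gamma(s)$ lies on an open orbit for $s\ne0$.

The non-open orbits are therefore the components of a closed embedded hypersurface. It is two-sided, because $B$ is simply connected. Cutting along it presents $B$, up to homotopy, as a graph of spaces. The edge spaces are the orbits of codimension one and the vertex spaces are the open orbits. Each is a product of lines and circles, hence aspherical.

A graph of aspherical spaces is aspherical if its edge maps are injective on fundamental groups [17, Theorem 1B.11]. We check this injectivity. A nontrivial class in $\pi_1(\Gamma)$ is represented by the loop $t\mapsto\psi(t\lambda,0)$, $0\le t\le1$, with $\lambda\in\mathfrak b\setminus\{0\}$. Push it to the side $s>0$; the other side is treated in the same way.

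For small $s>0$ we have $\psi(\lambda,s)=\psi(y',s')$ with $(y',s')$ close to $(0,0)$. Two-sidedness gives $s'>0$. The pushed loop is the image under $\psi$ of a path from $(y',s')$ to $(\lambda,s)$ in $\mathfrak b\times(0,\varepsilon)$.

The universal cover of the adjacent open orbit is $\bar{\mathfrak a}$. On $\mathfrak b\times(0,\varepsilon)$, the map $\psi$ lifts to it as $\hat\psi(y,s)=y+\hat\gamma(s)$. Since $\hat\psi$ is a local diffeomorphism, the class of $\hat\gamma(s)$ in $\bar{\mathfrak a}/\mathfrak b\cong\mathbb R$ is strictly monotone. So $\hat\psi$ is injective. As $y'\ne\lambda$, the lifted path is not closed, and the pushed loop is nontrivial.

Thus $B$ is aspherical and simply connected, hence contractible. It follows that its deck group has no torsion [17, Proposition 2.45].

By (T2) and Lemma 1(b), $\pi^{-1}(F)$ has a compact component $\tilde F$. Its image is open and closed in $F$, so it is all of $F$. The deck transformations that preserve $\tilde F$ act freely and transitively on the finite fibers of $\tilde F\to F$. They form a finite group, which must be trivial. Hence $F$ lifts to $B$. ∎

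### S5. Descent to a fiber

Write $F=\{q\}$. By Lemma 1, $q$ is an asymptotically stable equilibrium of $\bar f$ and lies in $\Phi(C)$. Let $L$ be a component of $\Phi^{-1}(q)$ that meets $C$. It is a closed submanifold of dimension $m-\ell<m$.

The algebra $\mathfrak g_L=\{X\in\mathfrak g:\bar X(q)=0\}$ contains $f$ and is tangent to $L$. It spans $TL$: any tangent vector to $L$ is $X(p)$ for some $X\in\mathfrak g$, and then $\bar X(q)=d\Phi(X(p))=0$. In the same way, $\mathfrak a_L=\mathfrak a\cap\mathfrak g_L$ spans the intersection of $TL$ with the hyperplane directions. At height $u$ this intersection is
$$
W_u=\{a(u):a\in\mathfrak a_L\},
$$
and $L$ is invariant under translation by $W_u$ at that height.

We check that $L$ has the form required in the Proposition.

- If the orbit of $q$ is not open, then $u$ is constant on $L$. So $L$ is an affine subspace, possibly a point, and $\mathfrak a_L$ supplies all its translations.
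- If the orbit is open, then $u$ is a submersion from $L$ onto an open interval $J'$, and $\dim W_u=m-\ell-1$. The image of $L$ in the bundle over $J'$ with fibers $\mathbb R^{m-1}/W_u$ is a connected curve on which $u$ is a local diffeomorphism. This curve is an analytic section. An analytic frame of $W_u$ then identifies $L$ with $\mathbb R^{m-\ell-1}\times J'$, and the fields of $\mathfrak a_L$ become translations depending only on $u$.

We also have $r_N(\mathfrak g_L|_L)\le r_N(\mathfrak g)<2N$, and $C\cap L$ is a trapping region by (T3). By induction, $C\cap L$ contains an equilibrium $e$ that is asymptotically stable within $L$.

In local coordinates $(\Phi,\zeta)$ near $e$, the equation for $\Phi$ is closed. An equilibrium of such a triangular system is asymptotically stable if it is so both for the closed subsystem and within its fiber [18]. Hence $e$ is asymptotically stable in $M$, which proves the Proposition. ∎

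### S6. Proof of the theorem

Suppose that $r_N(\mathfrak g)<2N$ for some $N$. Let $C$ be a compact neighborhood of $K$ that is attracted uniformly to $K$. It is a trapping region, and every equilibrium in $C$ belongs to $K$.

If $k=n$, the Proposition applies to $\mathbb R^n$. It gives an asymptotically stable equilibrium in $K$, contradicting both (i) and (ii).

Let $k=n-1$. Call the last variable $u$, and let $\Sigma$ be the closed set of values $u$ for which the last component $f_n(\cdot,u)$ vanishes identically. These values give exactly the invariant hyperplanes.

If $u\notin\Sigma$, analyticity shows that at each point $(z,u)$ some $z$-derivative of $f_n$, possibly of order zero, is nonzero. The corresponding derivative of $f$ is an iterated bracket with the $\mathbf e_i$, so it lies in $\mathfrak g$. Thus $\mathfrak g$ spans the tangent space wherever $u\notin\Sigma$.

Under (ii), $\Sigma$ is empty. The Proposition again applies to $\mathbb R^n$ and gives a contradiction.

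Under (i), there are two possibilities.

- If $C$ meets an invariant hyperplane, then $\mathfrak g$ is tangent to that hyperplane and contains all its translations. We apply the Proposition there, using (T3).
- Otherwise $C$ meets a slab $\mathbb R^{n-1}\times J$, where $J$ is a component of $\mathbb R\setminus\Sigma$, and avoids its boundary. The slab is invariant and its intersection with $C$ is a trapping region. We apply the Proposition to the slab.

In both cases $K$ contains an equilibrium, a contradiction. Hence $r_N(\mathfrak g)\ge2N$ for all $N$, and Section S1 completes the proof. ∎
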